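# Deflation in place of oversampling: the exact worst-case error of adaptive randomized low-rank matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive randomized algorithms build a basis $Q$ of the numerical range of a matrix $A$ in blocks of $b$ columns. Each block comes from $q$ power steps on the deflated matrix, with no oversampling. We prove that, in the worst case, this scheme is far more accurate than the randomized SVD with the same numbers of columns and matrix-vector products. For $q\ge1$ and exactly $k$ columns, the largest possible value of $\mathbb E\|(I-QQ^T)A\|_F^2/\|A-A_k\|_F^2$ equals $b^{1/(2q+1)}+(\log k)^{1/(2q)}$ up to absolute constants. For fixed $b$ and $q$ it equals $(1+o(1))(2q\log k)^{1/(2q)}$, whereas for the randomized SVD it is of order $k^{1/(2q+1)}$. These bounds need no singular value gap and do not depend on the dimensions of $A$. We also bound every singular value of the residual, and we locate the critical gap at which $k$ columns recover the numerical range.

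## 1. Introduction

Data compression, information retrieval and many other applications call for a low-rank approximation of a large matrix $A\in\mathbb R^{m\times n}$, $m\ge n$. The task comes in two forms:

- the rank $k$ is prescribed;
- an error threshold $\theta$ is prescribed, and the rank has to be found.

Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $A$. The truncated SVD $A_k$ solves both problems, but it is expensive.

For a prescribed rank, the standard alternative is the randomized SVD (RSVD) [7, 6, 13]. It takes $Q={\sf orth}((AA^T)^qA\Omega)$ with a Gaussian matrix $\Omega$. If $\Omega$ has exactly $k$ columns, the error involves the inverse of a $k\times k$ Gaussian matrix and grows like a power of $k$. This is the reason for oversampling.

For a prescribed threshold, $Q$ is built block by block, and the power scheme is applied to the deflated matrix $(I-QQ^T)A$. Examples are the blocked QB algorithms of Martinsson and Voronin [12] and of Yu, Gu and Li [18], and the algorithms blarank and sblarank of Liu and Yu [10]. The last two extend the single-vector method of Lee, Li and Zeng [9]. A recent matrix-free variant is given in [15], and the randUTV factorization [11] rests on the same principle.

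Liu and Yu use no oversampling. They ask what governs the accuracy in that case, and whether deflation preserves the tail singular values of $A$. Their estimates assume that the computed subspace is already close to the singular subspace, relative to a gap at the current block boundary. Beyond the first block, they bound this distance only for $q=0$.

Other analyses of deflation concern different regimes. Allen-Zhu and Li [1] prove gap-free bounds when every vector is computed to an accuracy polynomially small in the dimension and in $\sigma_1/\sigma_{k+1}$, so the number of iterations grows with these quantities. Jambulapati et al. [8] control the captured variance and the correlation with the trailing singular subspace, given an accurate solver for one vector. Neither work bounds the relative residual for a fixed $q$, such as the values $q=1,2$ used in practice. Gopal and Martinsson [5] observe that the accuracy of randUTV depends on the block size, and note that they know of no rigorous way to choose it. In this literature, deflation is a source of error to be kept under control.

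*A. Our contributions*

We show that deflation does most of the work of oversampling. Let $Q$ have exactly $k$ columns, computed in blocks of size $b$ with $q\ge1$ power steps. The case $b=k$ is the RSVD, and the number of products with $A$ and $A^T$ is the same for every $b$. Table 1.1 gives the worst-case ratio of the expected squared error to the optimal squared error (Theorem 4.3).

*Table 1.1. Worst-case error ratios, up to absolute constants.*

| | Frobenius norm | Spectral norm |
|---|---|---|
| RSVD ($b=k$) | $k^{1/(2q+1)}$ | $(k(n-k))^{1/(2q+1)}$ |
| Deflation, block size $b$ | $b^{1/(2q+1)}+(\log k)^{1/(2q)}$ | $(b(n-k))^{1/(2q+1)}+(\log k)^{1/(2q)}$ |

The polynomial loss is thus set by the block size, and the rank enters only through its logarithm. For fixed $b$ and $q$ we also find the leading constant: the Frobenius ratio is
$$(1+o(1))\,(2q\log k)^{1/(2q)}\qquad(k\to\infty).$$
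With bounded block size, a bounded Frobenius ratio requires $q\asymp\log\log k$ power steps, while the RSVD requires $q\asymp\log k$. We further bound every singular value of the residual of every matrix (Corollary 3.6). Finally, we show that recovery of the numerical range has a sharp worst-case transition at $\sigma_k/\|A-A_k\|_F=(2q\log k)^{1/(4q)}$ (Theorem 4.4).

The mechanism is as follows. When $j$ dominant directions remain, a block involves the pseudoinverse of a tall $j\times b$ Gaussian matrix. It therefore disturbs the tail by a relative amount of order $b/j$, and these amounts sum to about $\log k$. For $q=0$ they compound and give back the factor $k$. For $q\ge1$ each of them is damped by a power of the ratio of the tail to the dominant singular values. The main work is to exploit this damping when there is no gap.

All results are in exact arithmetic. They compare methods that sample the same number of columns. An RSVD that samples $2k$ columns has a bounded Frobenius ratio, and one wide block needs fewer passes over $A$ than many narrow ones.

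*B. Notation*

Throughout, $q\ge1$ and
$$p=2q+1,\qquad s=2q.$$
The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. A Gaussian matrix has independent standard normal entries. We write $\mathcal R(Y)$ for the range of $Y$ and $\mathcal P_Y$ for the orthogonal projector onto it. The columns of $U_{(k)}$ are the first $k$ left singular vectors of $A$. The numerical rank ${\rm rank}_\theta(A)$ is the number of singular values above $\theta$.

A *list* $\lambda$ is a finite nonincreasing sequence of positive numbers, continued by zeros. Inequalities and powers of lists are taken entrywise. We put $\Lambda={\rm diag}(\lambda)$ and
$$F_t(\lambda)=\sum_{i>t}\lambda_i,\qquad T_t(\lambda)=\sum_{i>t}\lambda_i^p .$$
For $N\succeq0$, the list of nonzero eigenvalues is ${\rm eig}(N)$.

## 2. Blocked randomized algorithms

We first recall the basic algorithm with $q=0$. For $N\succeq0$, define $S_G(N)=N^{1/2}(I-\mathcal P_{N^{1/2}G})N^{1/2}$, so that
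$$x^TS_G(N)x=\min_z\,(x-Gz)^TN(x-Gz).\tag{2.1}$$
The eigenvalues of $S_G(A^TA)$ are the squared singular values of $(I-\mathcal P_{AG})A$. By (2.1), $S_G$ is monotone in the semidefinite order, and $S_{G'}(S_G(N))=S_{[G\ G']}(N)$.

**Theorem 2.1** ([7, Theorem 10.6 and the proof of Theorem 10.5]). *Let $\nu={\rm eig}(N)$, and let $G$ be Gaussian with $t+u$ columns, where $t,u\ge2$. Then*
$$\mathbb E\,{\rm tr}\,S_G(N)\le\Big(1+\frac t{u-1}\Big)F_t(\nu),$$
$$\mathbb E\|S_G(N)\|_2^{1/2}\le\Big(1+\sqrt{\frac t{u-1}}\Big)\nu_{t+1}^{1/2}+\frac{e\sqrt{t+u}}u\,F_t(\nu)^{1/2}.$$

The adaptive algorithms share the following core.

> **Algorithm 2.1** (Blocked randomized deflation).
> *Input:* $A$, block size $b$, power parameter $q$.
> 1. Set $Q=[\ ]$.
> 2. Repeat: with $R=(I-QQ^T)A$ and a fresh $n\times b$ Gaussian matrix $\Omega$, set $Q:=[\,Q\ \ {\sf orth}((RR^T)^qR\Omega)\,]$.

We write $R_k$ for the residual after $k$ columns. Once the residual is zero, it stays zero. In exact arithmetic, the completed blocks of blarank, sblarank and the power versions of the algorithms in [12, 18] span these same subspaces. Our results concern $R_k$ and do not depend on a stopping rule. Lemmas 3.2 and 3.3 and Theorem 3.5 also allow any prescribed sequence of block sizes.

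For a list $\lambda$ and a matrix $Y$, put
$$\mathcal D(\Lambda,Y)={\rm eig}\big((I-\mathcal P_Y)\Lambda(I-\mathcal P_Y)\big).$$
If $R=U\Lambda^{1/2}V^T$ is a compact SVD, then $(RR^T)^qR\Omega=U\Lambda^{p/2}G$, where $G=V^T\Omega$ is Gaussian. Hence the squared singular values of the residual form a Markov chain,
$$\lambda\longmapsto\mathcal D(\Lambda,\Lambda^{p/2}G),\tag{2.2}$$
which starts from $\lambda_i=\sigma_i^2$. We work with this chain from now on.

**Remark 2.2.** The proofs use only that $p\ge3$ and $s=p-1$. The trailing block of randUTV [11] with $q\ge1$ power steps follows (2.2) with $p=2q+2$. The results therefore apply to it with that exponent.

## 3. Tail singular values and approximation error

We begin with some preliminary results. Three standard facts about a $t\times b$ Gaussian matrix $G$, $t\ge b$, will be used.

- **(G1)** For a fixed unit vector $z$, the variable $z^T(G^TG)^{-1}z$ has the law of $1/\chi^2_{t-b+1}$.
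- **(G2)** $\mathbb P\{\sigma_{\min}(G)\le\sqrt t-\sqrt b-u\}\le e^{-u^2/2}$ for $u\ge0$ [2].
- **(G3)** For $t=b$, the variable $b\,\sigma_{\min}(G)^2$ converges in law as $b\to\infty$ [4]. In particular, $\mathbb P\{\|G^{-1}\|_2^2\ge cb\}\ge1/2$ for all $b$.

The first lemma describes one deflation step. Part (b) is a counterpart of the structural bound [7, Theorem 9.1] for a block that is narrower than the dominant subspace.

**Lemma 3.1.** *Let $Y$ have $b$ independent columns, and let $\mu=\mathcal D(\Lambda,Y)$. Partition $\Lambda={\rm diag}(\Lambda_1,\Lambda_2)$ and $Y=\big[{Y_1\atop Y_2}\big]$ after row $t$.*

*(a) $\lambda_{i+b}\le\mu_i\le\lambda_i$ for all $i$.*

*(b) If $Y_1$ has rank $b$, then $\mu_{t-b+i}\le{\rm eig}_i(\Lambda_2+X)$ for $i\ge1$, where $X=Y_2(Y_1^T\Lambda_1^{-1}Y_1)^{-1}Y_2^T$.*

*(c) If $Y_2$ has rank $b$, then $\mu_{t+i}\le\mathcal D(\Lambda_2,Y_2)_i$ for $i\ge1$.*

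*(d) If $f$ is positive and nondecreasing, then $\mathcal D(\Lambda,f(\Lambda)Y)\le\mu$.*

*(e) If $Y=\Lambda^{1/2}G$ and the top block $G_1$ has rank $b$, then, with $B=G_1^TG_1$,*
$$\sum_i\mu_i\le{\rm tr}\big(\Lambda_1(I-\mathcal P_{G_1})\big)+{\rm tr}\,\Lambda_2+{\rm tr}\big(B^{-1}G_2^T\Lambda_2G_2\big).$$

*Proof.* Part (a) is Cauchy interlacing. So is (c), because the vectors $(0,z)$ with $Y_2^Tz=0$ form a subspace of codimension $t$ in $\mathcal R(Y)^\perp$.

For (b), associate with each $z$ the vector
$$x=\big(-\Lambda_1^{-1}Y_1(Y_1^T\Lambda_1^{-1}Y_1)^{-1}Y_2^Tz,\ z\big).$$
These vectors form a subspace of codimension $t-b$ in $\mathcal R(Y)^\perp$. They satisfy $x^T\Lambda x=z^T(\Lambda_2+X)z$ and $\|x\|_2\ge\|z\|_2$. The Courant–Fischer theorem gives the claim.

For (d), the map $x\mapsto f(\Lambda)^{-1}x$ sends $\mathcal R(Y)^\perp$ onto $\mathcal R(f(\Lambda)Y)^\perp$. By Chebyshev's sum inequality it increases no Rayleigh quotient of $\Lambda$. Apply Courant–Fischer again.

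For (e), put $H=G_1^T\Lambda_1G_1$ and $E=G_2^T\Lambda_2G_2$. Then $Y^TY=H+E$ and $Y^T\Lambda Y\succeq G_1^T\Lambda_1\mathcal P_{G_1}\Lambda_1G_1=HB^{-1}H$. Since $H(H+E)^{-1}H=H-E+E(H+E)^{-1}E$, we obtain
$${\rm tr}(\Lambda\mathcal P_Y)\ge{\rm tr}\big(B^{-1}(H-E)\big)={\rm tr}(\Lambda_1\mathcal P_{G_1})-{\rm tr}(B^{-1}E).$$
Subtract this from ${\rm tr}\,\Lambda$. ∎

The next two lemmas will handle the final part of a run. The first combines the power inequality of [7, Proposition 8.6] with the monotonicity of the basic algorithm in the singular values [6, 17, 16].

**Lemma 3.2.** *Let $\mu$ be the state of (2.2) after $j$ columns, starting from $\lambda$. Let $1\le\alpha\le p$, and let $\varphi\ge0$ be a nondecreasing function of a list. Then, for a Gaussian matrix $G$ with $j$ columns,*
$$\mathbb E\,\varphi(\mu^\alpha)\le\mathbb E\,\varphi\big({\rm eig}\,S_G(\Lambda^\alpha)\big).$$

*Proof.* Put $\varphi_j(N)=\mathbb E\,\varphi({\rm eig}\,S_G(N))$. By rotational invariance and (2.1), this is a nondecreasing function of ${\rm eig}(N)$.

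Let the first block use $G'$, with $b$ columns, and produce the state $\mu'$. Lemma 3.1(d) gives $\mu'\le\mathcal D(\Lambda,\Lambda^{\alpha/2}G')$. For unit vectors, $(x^T\Lambda x)^\alpha\le x^T\Lambda^\alpha x$. By Courant–Fischer,
$$\mu'^{\,\alpha}\le\mathcal D(\Lambda^\alpha,\Lambda^{\alpha/2}G')={\rm eig}\,S_{G'}(\Lambda^\alpha).$$
Induction on the number of blocks now gives $\mathbb E\,\varphi(\mu^\alpha)\le\mathbb E\,\varphi_{j-b}(S_{G'}(\Lambda^\alpha))=\varphi_j(\Lambda^\alpha)$. ∎

**Lemma 3.3.** *Let $t\ge1$ and $r\ge0$. The state $\mu$ after $t+r$ columns satisfies*
$$\big(\mathbb E\,\mu_1^{5/4}\big)^{4/5}\le C\Big(\frac{t+r}{(r+1)^2}\,T_t(\lambda)\Big)^{1/p}.$$

*Proof.* Put $T=T_t(\lambda)$, $S=S_G(\Lambda^p)$ and $\gamma=5/12$. We may assume that $T>0$. Since $5/(4p)\le\gamma$, Lemma 3.2 with $\alpha=p$ reduces the claim to
$$(\mathbb E\|S\|_2^\gamma)^{1/\gamma}\le C(t+r)T/(r+1)^2.$$

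For $r\ge4$, apply Theorem 2.1 with target rank $t+\lfloor r/2\rfloor$ and oversampling $\lceil r/2\rceil$, and use $\lambda^p_{t+\lfloor r/2\rfloor+1}\le2T/r$.

For $r<4$, discard the last $r$ columns of $G$. Let $G_1$ be the leading $t\times t$ block and $W=(G_1^TG_1)^{-1}$. Lemma 3.1(b) gives $\mathbb E[{\rm tr}\,S\mid G_1]\le T(1+{\rm tr}\,W)$. As in [14], introduce an independent Gaussian vector $z$. By concavity and (G1),
$$\mathbb E|z_1|^{2\gamma}\;\mathbb E({\rm tr}\,W)^\gamma\le\mathbb E(z^TWz)^\gamma=\mathbb E(\chi^2_t)^\gamma\;\mathbb E(\chi_1^2)^{-\gamma}\le Ct^\gamma,$$
because $\gamma<1/2$. Jensen's inequality completes the proof. ∎

We also need a norm bound for Gaussian columns whose covariances depend on the past.

**Lemma 3.4.** *Let $Y$ have at most $J$ columns. Suppose that each column, given the past, is centered Gaussian with a covariance of norm at most $v$ and trace at most $T$. Then, with probability at least $1-2e^{-J}$,*
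$$\|Y\|_2^2\le16T+48Jv,\qquad\|Y\|_F^2\le6JT.$$

*Proof.* If $y\sim N(0,K)$ and $4\kappa\|K\|_2\le1$, Gaussian integration gives
$$\mathbb E\,e^{\kappa\|x+y\|_2^2}=\frac{e^{\kappa x^T(I-2\kappa K)^{-1}x}}{\det(I-2\kappa K)^{1/2}}\le\exp\Big(2\kappa\,{\rm tr}\,K+\frac{\kappa\|x\|_2^2}{1-2\kappa\|K\|_2}\Big).\tag{3.1}$$
Fix a unit vector $a$. Apply (3.1) to the terms of $Ya=\sum a_iy_i$, from the last to the first, with $\kappa_i^{-1}=2v(1+a_1^2+\dots+a_i^2)$. This gives $\mathbb E\,e^{\|Ya\|_2^2/(4v)}\le e^{T/v}$. Hence $\|Ya\|_2^2\le4T+12Jv$, except with probability $e^{-3J}$. A union bound over a $\frac12$-net with at most $5^J$ points proves the first inequality, except with probability $e^{-J}$.

Taking $x=0$ and $\kappa=1/(4T)$ in (3.1) gives $\mathbb E\,e^{\|Y\|_F^2/(4T)}\le e^{J/2}$. The second inequality follows from Markov's inequality. ∎

Lemma 3.3 has the dependence on the rank that is familiar from the RSVD. The next theorem replaces the rank in that bound by the block size, at the price of a logarithmic term.

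**Theorem 3.5.** *Let $k\ge1$ and $r\ge0$. Suppose that Algorithm 2.1 computes $k+r$ columns in blocks of size at most $b$. Then, for every $A$,*
$$\mathbb E\|R_{k+r}\|_2^2\le C\Big[\log^{1/s}\Big(e+\frac k{b+r}\Big)\,\sigma_{k+1}^2+\Big(\frac{b+r}{(r+1)^2}\sum_{i>k}\sigma_i^{2p}\Big)^{1/p}\Big].$$

*Proof.* Put $T=\sum_{i>k}\sigma_i^{2p}$ and $J_*=200(b+r)$. By Lemma 3.3, we may assume that $T>0$ and $k>J_*$. Let $J_i=2^{-i}k$, and let $L$ be the number of indices $i\ge0$ with $J_i>J_*$. Define
$$\tau=C_0\big(L^{1/s}\sigma_{k+1}^2+(T/J_*)^{1/p}\big),$$
where $C_0$ is a large absolute constant. Then $\tau$ is at most a constant multiple of the asserted bound. Scale $A$ so that $\tau=1$, and put $\beta_i=2\sigma_{k+1}^2+1024\,T/J_i$. For large $C_0$,
$$\sum_{i<L}\beta_i^s\le L(4\sigma_{k+1}^2)^s+2(2048\,T/J_*)^s\le3(2048/C_0)^s\le\frac1{256p}.\tag{3.2}$$

*The tail.* At a block boundary, let $j$ be $k$ minus the number of columns computed. *Stage* $i$, for $0\le i<L$, consists of the blocks that start with $J_{i+1}<j\le J_i$. It has at most $J_i$ columns, and each of its blocks starts with $j>100b$.

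Let $\Lambda_1$ contain the first $j$ entries of the current state. We represent the remaining entries as the eigenvalues of a symmetric matrix $Z$, whose order does not change. Its initial value $Z_0$ is diagonal. By rotational invariance, we may perform each step on ${\rm diag}(\Lambda_1,Z)$ with $Y_1=\Lambda_1^{p/2}G_1$ and $Y_2=Z^{p/2}G_2$. Put
$$X=Y_2(G_1^T\Lambda_1^sG_1)^{-1}Y_2^T,$$
and give the next matrix $Z$ the eigenvectors of $Z+X$. By Lemma 3.1(b), it is at most $Z+X$. Thus $Z\preceq\bar Z$ at all times, where $\bar Z$ is $Z_0$ plus the sum of the earlier matrices $X$.

*Exceptional events.* Let $G_0$ consist of the first $\lceil j/2\rceil$ rows of $G_1$. Let $\mathbf Y_i$ collect the matrices $Y_2$ of stage $i$, where $Y_2$ is replaced by zero unless its block starts with
$$\|Z\|_2\le\beta_i,\qquad{\rm tr}\,Z^p\le2T.\tag{3.3}$$
Let $\mathcal B_i$ be the event that at least one of the following fails:
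$$G_0^TG_0\succeq\frac{J_i}8I\ \text{ for all blocks of stage }i,\qquad\|\mathbf Y_i\|_2^2\le32T+48J_i\beta_i^p,\qquad\|\mathbf Y_i\|_F^2\le12J_iT.$$
By (G2) with $u=\sqrt j/10$ and by Lemma 3.4, $\mathbb P(\mathcal B_i)\le Ce^{-cJ_i}$.

Call a state *low* if its entry number $\lceil j/2\rceil$ is less than $1$. Suppose that none of $\mathcal B_0,\dots,\mathcal B_i$ occurs. We claim that (3.3) holds after each block of stage $i$, as long as no block has started in a low state.

We argue by induction over the blocks. Every block so far, say in stage $a$, satisfies $X\preceq(8/J_a)Y_2Y_2^T$, and its $Y_2$ is part of $\mathbf Y_a$. Since $\beta_a$ increases with $a$, (3.2) gives
$$\|\bar Z\|_2\le\sigma_{k+1}^2+\sum_{a\le i}\Big(\frac{256T}{J_a}+384\beta_a^p\Big)\le\frac{\beta_i}2+384\beta_i\sum_{a<L}\beta_a^s\le\beta_i.$$
Moreover, ${\rm tr}(\bar Z+X)^p-{\rm tr}\,\bar Z^p\le p\|\bar Z+X\|_2^s\,{\rm tr}\,X$, and the traces of the matrices $X$ in one stage sum to at most $96T$. Hence ${\rm tr}\,\bar Z^p\le T+96pT\sum_a\beta_a^s\le2T$. This proves the claim.

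*Stopping.* Stop at the first low state that starts a block of some stage. If there is none, stop at the end of stage $L-1$. Let $\mathcal G$ be the event that ${\rm tr}\,Z^p\le2T$ at this time. There remain $j+r$ columns. On $\mathcal G$, we bound the conditional mean of $\|R_{k+r}\|_2^2$ by Lemma 3.3.

- If we stopped at a low state, take $t=\lceil j/2\rceil$, with oversampling $\lfloor j/2\rfloor+r$. Then $T_t\le j+2T\le5j$, because $T\le J_*<2j$. The conditional mean is at most $C$.
- Otherwise $1\le j\le J_*$. Taking $t=j$ gives the bound $C\big((b+r)T/(r+1)^2\big)^{1/p}$.

If $\mathcal G$ fails, the claim shows that some $\mathcal B_i$ occurs in a stage that starts with ${\rm tr}\,Z^p\le2T$. Apply Lemma 3.3 at the start of that stage, together with Hölder's inequality. The contribution to $\mathbb E\|R_{k+r}\|_2^2$ is at most
$$C\sum_{i<L}\Big(\frac{(J_i+r)T}{(r+1)^2}\Big)^{1/p}\mathbb P(\mathcal B_i)^{1/5}\le C\Big(\frac T{(r+1)^2}\Big)^{1/p}.$$
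Adding the contributions and undoing the scaling proves the theorem. ∎

We can now say how well deflation without oversampling preserves the tail of $A$.

**Corollary 3.6.** *Let $b$ divide $k$, and put $\ell=\log(e+k/b)$. For every $A$ and every $i\ge1$,*
$$\mathbb E\,\sigma_i(R_k)^2\le C\Big[\ell^{1/s}\sigma^2_{k+\lceil i/2\rceil}+\Big(\frac{b+i}{i^2}\sum_{j\ge k+\lceil i/2\rceil}\sigma_j^{2p}\Big)^{1/p}\Big].\tag{3.4}$$
*Moreover,*
$$\mathbb E\|R_k\|_F^2\le C\big(\ell^{1/s}+b^{1/p}\big)\|A-A_k\|_F^2.\tag{3.5}$$

*Proof.* Continue the run with $i-1$ single columns. By Lemma 3.1(a), $\sigma_i(R_k)\le\|R_{k+i-1}\|_2$. Theorem 3.5, with rank $k+\lceil i/2\rceil-1$ and $r=\lfloor i/2\rfloor$, gives (3.4).

To obtain (3.5), sum over $i$, using $(b+i)/i^2\le2b/i$ and Stechkin's inequality (see [3]) for a list $x$:
$$\sum_a\Big(\frac1a\sum_{j\ge a}x_j^p\Big)^{1/p}\le\frac p{p-1}\sum_jx_j.$$
By Minkowski's inequality, it suffices to verify this for a list of $M$ ones. There it follows from $\sum_{a\le M}(M/a)^{1/p}\le Mp/(p-1)$. ∎

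**Remark 3.7.** Let $k={\rm rank}_\theta(A)$ be a multiple of $b$. Suppose that the right side of (3.4), with $i=1$, is at most $\delta\theta^2$. Then $\|R_k\|_2\le\theta$ with probability at least $1-\delta$. By interlacing, every block has then lowered the numerical rank by exactly $b$. This is the rank decrease studied in [10], now under a hypothesis on $A$ alone.

The leading constant in (3.5) requires a different argument. It rests on two moment estimates.

**Lemma 3.8.** *Let $G$ be Gaussian with $b$ columns.*

*(a) If $D={\rm diag}(d_1,\dots,d_t)$ with $d_1\ge\dots\ge d_t>0$ and $t\ge b+2$, then*
$$\mathbb E\,{\rm tr}(G^TDG)^{-1}\le\frac b{d_{b+2}+\dots+d_t}.$$

*(b) Let $\lambda$ have at least $d\ge b$ entries, and let $h$ be the mean of the first $d$. With $\eta=2^p(b+2)/d$,*
$$\mathbb E\,{\rm tr}\big(\Lambda\mathcal P_{\Lambda^{p/2}G}\big)\ge bh\Big(1-\eta-\frac{T_d(\lambda)}{dh^p}\Big).$$

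*Proof.* (a) A diagonal entry of $(G^TDG)^{-1}$ equals $1/(g^TS_{G'}(D)g)$, where $g$ is one column of $G$ and $G'$ contains the others. The eigenvalues $e_i$ of $S_{G'}(D)$ satisfy $e_i\ge d_{i+b-1}$. Put $E=\sum_{i\ge3}e_i$. Since $1+2ue_i\ge(1+2ue_2)^{e_i/e_2}$ for $i\ge3$,
$$\mathbb E_g\frac1{\sum_ie_ig_i^2}=\int_0^\infty\prod_i(1+2ue_i)^{-1/2}\,du\le\int_0^\infty(1+2ue_2)^{-1-E/(2e_2)}\,du=\frac1E.$$

(b) Put $\bar\lambda_i=\min(\lambda_i,2h)$, $w_i=\lambda_i\bar\lambda_i^{\,s}$, $W=\sum_iw_i$ and $W_1=\sum_{i\le d}w_i$. By Lemma 3.1(d), it suffices to treat the projector $P$ onto the range of $Y={\rm diag}(w)^{1/2}G$.

Let $g_i^T$ be row $i$ of $G$. Since $Yg_i\in\mathcal R(Y)$, we have $P_{ii}\ge w_i\|g_i\|_2^4/\|Yg_i\|_2^2$. Apply Jensen's inequality given $g_i$, and then the Cauchy–Schwarz inequality. This gives
$$\mathbb E\,P_{ii}\ge\mathbb E\,\frac{w_i\chi_b^2}{W+w_i\chi_b^2}\ge\frac{bw_i}{W+(b+2)w_i}.$$
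Checking the cases $\lambda_i\le2h$ and $\lambda_i>2h$ separately, we find
$$w_i\ge h^p+ph^s(\lambda_i-h),\qquad w_i(\bar\lambda_i-h)\ge h^p(\lambda_i-h).$$
Summing over $i\le d$ gives $W_1\ge dh^p$ and $\sum_{i\le d}w_i\bar\lambda_i\ge hW_1$. The first inequality implies $(b+2)w_i/W\le\eta\lambda_i/\bar\lambda_i$. Therefore
$$\mathbb E\,{\rm tr}(\Lambda P)\ge\frac b{(1+\eta)W}\sum_{i\le d}w_i\bar\lambda_i\ge\frac{bh}{1+\eta}\cdot\frac{W_1}{W_1+T_d(\lambda)},$$
and the claim follows from $W_1\ge dh^p$. ∎

Fix $b$ and $q$, and put $l=b+1$. Suppose that $j>l$ columns remain to be computed. Define the potential
$$V_j(\lambda;\rho)=\min_t\big[(t-j)h_t+\rho F_t(\lambda)\big],\qquad h_t=\frac{\lambda_{l+1}+\dots+\lambda_t}{t-l},$$
where $t$ ranges from $j$ to the length of $\lambda$. A tail entry is thus charged either $\rho$ times its size or the mean size of the dominant entries. The entries charged in the first way lie a factor $\rho$ below that mean, so the minimization supplies the gap that $A$ may lack.

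**Lemma 3.9.** *Let $j\ge4b+2$, $\rho'\ge1$ and $\rho^s=\rho'^{\,s}+sb/(j-l)$. Let $\mu$ be obtained by one block from a list $\lambda$ of length greater than $j$. Then*
$$\mathbb E\,V_{j-b}(\mu;\rho')\le\Big(1+\frac{2^{p+2}b(b+2)}{j^2}\Big)V_j(\lambda;\rho).$$

*Proof.* Let $t$ attain the minimum in $V_j(\lambda;\rho)$. Write $h=h_t$, $F=F_t(\lambda)$, $T=T_t(\lambda)$ and $d=t-l$. If $\lambda_{t+1}>0$, comparison with $t+1$ gives
$$\rho\lambda_{t+1}\le(t+1-j)h_{t+1}-(t-j)h\le h.$$
In either case $T\le(h/\rho)^sF$. Hence
$$\Delta:=\frac{bT}{dh^s}\le xF,\qquad\text{where }x=\frac b{(j-l)\rho^s}.$$

Put $F'=F_{t-b}(\mu)$ and $S'=F_l(\mu)$. Lemmas 3.1(b) and 3.8(a), followed by Jensen's inequality, give
$$\mathbb E\,F'\le F+\frac{bT}{\lambda_{l+1}^s+\dots+\lambda_t^s}\le F+\Delta.$$
Next, remove the first $l$ coordinates by Lemma 3.1(c), and apply Lemma 3.8(b) to the rest. This gives
$$\mathbb E\,S'\le(d-b+\eta b)h+F+\Delta.$$

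We use the index $t-b$ in $V_{j-b}(\mu;\rho')$. With $a=(t-j)/(d-b)\le1$, the resulting value is $aS'+(\rho'-a)F'$. Its mean is at most
$$\Big(1+\frac{\eta b}{d-b}\Big)(t-j)h+\rho'(1+x)F.$$
By Bernoulli's inequality, $\rho'/\rho=(1-sx)^{1/s}\le1-x$, so $\rho'(1+x)\le\rho$. Finally, $d-b\ge j/2$. ∎

It remains to compare the potential with the final error.

**Lemma 3.10.** *Fix $b$, $q$ and $\varepsilon>0$. For every sufficiently large multiple $j$ of $b$, and every list $\lambda$ of length greater than $j$, the state $\mu$ after $j$ columns satisfies*
$$\mathbb E\sum_i\mu_i\le(1+\varepsilon)V_j(\lambda;5j^4).$$

*Proof.* Let $t$ attain the minimum, and write $h=h_t$ and $F=F_t(\lambda)$. If $t=j$, the claim follows from (3.5). Let $t>j$. By Lemma 3.2 with $\alpha=1$, it suffices to treat the basic algorithm with $q=0$. Split its columns into blocks of sizes $u=\lfloor\sqrt j\rfloor$ and $v=j-u$.

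After the first block, let $H'$ be the sum of the first $t-u$ entries and $F'$ the sum of the others. Theorem 2.1 and Lemmas 3.1(b) and 3.8(a) give
$$\mathbb E\,H'\le\Big(1+\frac l{u-l-1}\Big)(th+F),\qquad\mathbb E\,F'\le\Big(1+\frac u{t-u-1}\Big)F\le2F.$$

For the second block, use Lemma 3.1(e), where $G_1$ has $t-u\ge v+1$ rows. By (G1),
$$\mathbb P\{{\rm tr}\,B^{-1}>v^4\}\le v\,\mathbb P\{\chi_2^2<v^{-3}\}\le\frac1{2v^2}.$$
On this event we use the trivial bound $H'+F'$. Since $\mathbb E(I-\mathcal P_{G_1})=\frac{t-j}{t-u}I$, the conditional mean of the final sum is at most
$$\Big(\frac{t-j}{t-u}+\frac1{2v^2}\Big)H'+(1+v^4)F'\le\Big(1+\frac1v\Big)\frac{t-j}{t-u}\,H'+2j^4F'.$$
Take expectations and use $t/(t-u)\le j/(j-u)\to1$. ∎

**Theorem 3.11.** *Fix $b$ and $q\ge1$. As $k\to\infty$ through multiples of $b$, uniformly over all matrices $A$ of all sizes,*
$$\mathbb E\|R_k\|_F^2\le(1+o(1))\,(2q\log k)^{1/(2q)}\,\|A-A_k\|_F^2.$$

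*Proof.* We may assume that ${\rm rank}(A)>k$. Given $\varepsilon>0$, choose a multiple $j_0$ of $b$ for which Lemma 3.10 holds. Take it so large that the product over $j>j_0$ of the factors in Lemma 3.9 is at most $1+\varepsilon$. Set
$$\rho_{j_0}=5j_0^4,\qquad\rho_j^s=\rho_{j-b}^s+\frac{sb}{j-l}\quad(j=j_0+b,\ j_0+2b,\ \dots,\ k).$$
Then $\rho_k^s=s\log k+O(1)$, where the constant depends only on $b$, $q$ and $\varepsilon$. For the initial list $\lambda$, Lemmas 3.9 and 3.10 give
$$\mathbb E\|R_k\|_F^2\le(1+\varepsilon)^2V_k(\lambda;\rho_k)\le(1+\varepsilon)^2\rho_kF_k(\lambda).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 4. Synthetic examples and worst-case errors

Two types of test matrices show that the bounds of Section 3 are attained. Throughout this section, $b$ divides $k$ and $n>k$.

### 4.1. Test matrices

A matrix of **Type I** has the list $(1,\dots,1,x_0)$, with $k$ ones and $0<x_0<1$. Its chain can be written down explicitly. When $j$ ones remain, $\Lambda=I-(1-x)ee^T$, where $e$ is the last coordinate vector. The next state has $j-b$ ones and a last entry $x'\ge x$, given by
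$$1-x'=(1-x)\|(I-\mathcal P_Y)e\|_2^2=\frac{1-x}{1+x^p\xi_j}.\tag{4.1}$$
Here $\xi_j=g^T(G_1^TG_1)^{-1}g$, where $G_1$ contains the first $j$ rows of $G$ and $g^T$ is the last row. The $\xi_j$ are independent, and by (G1) each has the law of $\chi_b^2/\chi^2_{j-b+1}$. For $j>b+3$,
$$\mathbb E\,\xi_j=\frac b{j-b-1},\qquad\mathbb E\,\xi_j^2=\frac{b(b+2)}{(j-b-1)(j-b-3)}.\tag{4.2}$$

**Lemma 4.1.** *Fix $x_*,\eta\in(0,1)$, and put*
$$\psi(x)=\int_x^{x_*}\frac{du}{u^p(1-u)}.$$
*Let $b\le\log^2k$ and $\psi(x_0)\le(1-\eta)\log k$. Then the Type I matrix satisfies $\|R_k\|_2^2=\|R_k\|_F^2\ge x_*$ with probability $1-o(1)$ as $k\to\infty$, uniformly in $b$ and $q$.*

*Proof.* Consider the blocks with $j\ge b\log k$. By (4.2), they satisfy $\sum\mathbb E\,\xi_j\ge(1-o(1))\log k$ and $\sum\mathbb E\,\xi_j^2=O(1/\log k)$. Hence, with probability $1-o(1)$,
$$\sum\xi_j\ge(1-o(1))\log k,\qquad\max\xi_j\le(\log k)^{-1/4}.$$
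Equation (4.1) gives $x'\le x(1+x^s\xi_j)$. As long as $x\le x_*$, it follows that
$$\psi(x)-\psi(x')\ge x'^{-p}\log(1+x^p\xi_j)\ge\xi_j(1+x_*^s\xi_j)^{-p-1}=(1-o(1))\xi_j.$$
This is uniform in $q$, since $(p+1)x_*^s$ is bounded. If $x$ stayed below $x_*$ to the end, summation would make $\psi(x)$ negative, which is a contradiction. ∎

A matrix of **Type II** has $k-b$ list entries equal to $H'$, then $b$ entries equal to $H=(bM)^{1/p}$, and then $M\ge1$ ones. Its last block reproduces the kind of example used for the RSVD in [17].

**Lemma 4.2.** *For sufficiently large $H'$, the Type II matrix satisfies $\mathbb E\|R_k\|_2^2\ge c(bM)^{1/p}$.*

*Proof.* During the first $k-b$ columns, interlacing shows that at least as many entries equal $H'$ as there are such columns left. Apply Lemma 3.1(b) with these entries in $\Lambda_1$. Each matrix $X$ contains the factor $H'^{-s}$, so it tends to zero in probability as $H'\to\infty$. Together with Lemma 3.1(a), this shows that the state before the last block converges in probability to the list of $b$ entries $H$ and $M$ ones. By Fatou's lemma, it suffices to apply one block to this list.

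Now $\mathcal R(Y)^\perp$ consists of the vectors $(-K^Tz,z)$, where $K=H^{-p/2}G_2G_1^{-1}$. Therefore
$$\mu_1=\frac{H\|K\|_2^2+1}{\|K\|_2^2+1}.$$
Given $G_1$, the quantity $\|G_2G_1^{-1}\|_2^2$ is at least $\|G_1^{-1}\|_2^2$ times a $\chi_M^2$ variable. By (G3), $\|K\|_2^2\ge c$ with probability at least $c$. ∎

### 4.2. Worst-case errors

For the spectral and the Frobenius norm, let
$$\mathcal E_{2,F}=\sup_A\frac{\mathbb E\|R_k\|_{2,F}^2}{\|A-A_k\|_{2,F}^2},$$
where the supremum is over all $m\times n$ matrices of rank greater than $k$.

**Theorem 4.3.** *For all $m\ge n>k$, all $b$ dividing $k$ and all $q\ge1$,*
$$\mathcal E_F\asymp b^{1/(2q+1)}+(\log k)^{1/(2q)},\qquad\mathcal E_2\asymp\big(b(n-k)\big)^{1/(2q+1)}+(\log k)^{1/(2q)}.$$
*For fixed $b$ and $q$, as $k\to\infty$ and uniformly in $m\ge n>k$,*
$$\mathcal E_F=(1+o(1))\,(2q\log k)^{1/(2q)}.$$

*Proof.* The upper bounds are Corollary 3.6 and Theorem 3.11. Lemma 4.2 with $M=1$ gives $\mathcal E_F\ge cb^{1/p}$. With $M=n-k$ it gives $\mathcal E_2\ge c(b(n-k))^{1/p}$.

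These bounds already dominate $(\log k)^{1/s}$, up to a constant, if $k$ is bounded or $b>\log^2k$. Otherwise take a Type I matrix with $x_*=1/2$ and $x_0=(\frac12\log k)^{-1/s}$. Then $\psi(x_0)\le2x_0^{-s}/s\le\frac12\log k$. By Lemma 4.1, both ratios are at least $c/x_0\ge c(\log k)^{1/s}$.

Finally, fix $b$, $q$ and $x_*$. As $x_0\to0$ we have $\psi(x_0)=(1+o(1))x_0^{-s}/s$. Lemma 4.1 therefore applies with $x_0=((1-2\eta)s\log k)^{-1/s}$, and it gives $\mathcal E_F\ge(1-o(1))x_*/x_0$. Let $x_*\to1$ and $\eta\to0$. ∎

### 4.3. The critical gap for the numerical range

The same constant determines how large a gap must be for $k$ columns to recover the numerical range. Put
$$\mathbf d=\|(I-QQ^T)U_{(k)}\|_2,\qquad\Gamma(A)=2q\log k\,\Big(\frac{\|A-A_k\|_F}{\sigma_k}\Big)^{4q}.$$

**Theorem 4.4.** *Fix $b$, $q\ge1$ and $\gamma>0$, and let $k\to\infty$.*

*(a) Let $\gamma<1$. Uniformly over all $A$ with $0<\Gamma(A)\le\gamma$, with probability $1-o(1)$,*
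$$\|R_k\|_F^2\le\big((1-\gamma)^{-1/(2q)}+o(1)\big)\|A-A_k\|_F^2,\qquad\mathbf d=O\big((\log k)^{-1/(4q)}\big).$$

*(b) Let $\gamma>1$. For the Type I matrix with $\Gamma(A)=\gamma$, we have $\mathbf d\to1$ in probability.*

*Proof.* (a) Suppose that $j$ columns remain. By interlacing, the first $j$ entries of the state $\lambda$ are at least $\sigma_k^2$. Let $F=F_j(\lambda)$, and let $F'$ be the corresponding quantity after the next block. Since $T_j(\lambda)\le F^p$, Lemma 3.1(b) gives
$$F'\le F+\sigma_k^{-2s}F^p\zeta_j,\qquad\zeta_j=\sum_{i>j}\frac{\lambda_i^p}{T_j(\lambda)}\,g_i^T(G_1^TG_1)^{-1}g_i.$$
By convexity of $x\mapsto x^{-s}$, we obtain $F'^{-s}\ge F^{-s}-s\sigma_k^{-2s}\zeta_j$.

Given the past, $\zeta_j$ is a convex combination of variables with the law of $\xi_j$. By (4.2), the terms with $j>b+3$ have conditional means summing to $\log k+O(1)$, and conditional variances with a bounded sum. The other terms are bounded in number. Each of them is bounded in probability, since its mean given $G_1$ and the past is ${\rm tr}(G_1^TG_1)^{-1}$. Hence $\sum_j\zeta_j\le(1+o(1))\log k$ with probability $1-o(1)$.

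Summing over the blocks gives
$$\|R_k\|_F^{-2s}\ge(1-\gamma-o(1))\,\|A-A_k\|_F^{-2s}.$$
The bound on $\mathbf d$ follows from $\mathbf d\le\|R_k\|_2/\sigma_k$.

(b) For every fixed $x_*<1$ we have $\psi(x_0)=(\gamma^{-1}+o(1))\log k$. By Lemma 4.1, $\|R_k\|_2^2\to1$ in probability. For a Type I matrix, $\|R_k\|_2^2=x_0+(1-x_0)\mathbf d^2$, and $x_0\to0$. ∎

For comparison, apply (4.1) with $b=k$. For the RSVD on a Type I matrix it gives $\mathbf d^2=x_0^p\xi_k/(1+x_0^p\xi_k)$, where $\xi_k$ has the law of $\chi_k^2/\chi_1^2$. The RSVD therefore misses a direction of the numerical range whenever $\sigma_k/\sigma_{k+1}=o(k^{1/(4q+2)})$. Deflation needs only a gap of order $(\log k)^{1/(4q)}$.

## 5. Conclusion

We have determined the worst-case error of blocked randomized deflation without oversampling, for every block size and every $q\ge1$. The polynomial loss depends on the block size, and the errors of successive blocks accumulate only logarithmically. For fixed block size, the worst-case Frobenius ratio is asymptotically $(2q\log k)^{1/(2q)}$, against order $k^{1/(2q+1)}$ for the RSVD with the same number of products. The same constant gives the critical gap for recovering the numerical range. The choice of $b$ is thus a quantified trade between passes over $A$ and worst-case accuracy. Rounding errors and stopping rules based on Ritz values are not treated here.
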